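\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Extremal Graph Problem for Prescribed Difference Patterns Is NEXP-Complete, Even for Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a family $\F$ of subsets of $[1:n]$, join two binary words when the set of positions in which they differ belongs to $\F$. Jakhar, Kurri, Chillara and Prabhakaran (2026) used Shearer's lemma to bound the number of edges spanned by a set $V$ of words. We give three results on how far such bounds can be improved. First, the best bound on the average degree that is concave in $\log|V|$ is computable in polynomial time. It lowers their constant $\Delta$, the largest number of members of $\F$ that share a position, to the optimal $(\Delta+1)/2$. Second, and this is our main result, deciding whether some set of $2^k$ words has average degree at least a given integer is NEXP-complete, even if $\F$ is an explicit list of triples. Hence, unconditionally, there is a $\delta>0$ such that every sound, efficiently checkable proof system needs proofs longer than $2^{n^\delta}$ for infinitely many true bounds. Finally, when the members of $\F$ may have any size, the extremal value cannot be approximated within a factor $|\F|^{1/2-\epsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
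\end{abstract}

\section{Introduction}

The edge-isoperimetric inequality for the hypercube says that a set $V$ of binary words spans a graph of average degree at most $\log|V|$, where two words are adjacent if they differ in one position~\cite{Harper}. Han's inequality gives a short proof~\cite[Theorem~4.2]{BLM}, which Sason~\cite{Sason} extended to adjacency at bounded Hamming distance. For distance-based adjacency, see also the nearly tight bounds of Rashtchian and Raynaud~\cite{RR} and of Kirshner and Samorodnitsky~\cite{KS}.

Jakhar, Kurri, Chillara and Prabhakaran~\cite{JKCP} replaced the distance condition by an arbitrary family $\F$ of difference patterns, which models the errors that a channel can make. They bounded the number of edges by Shearer's lemma~\cite[Theorem~5]{JKCP} and later sharpened the result~\cite[Theorem~8]{JKCP2}. When nothing but the size of $V$ is known, the sharpened bound reads
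\begin{align}\label{eq:shearer}
\frac{2|E|}{|V|}\le\min\{\Delta\log|V|,\ |\F|\},
\end{align}
where $E$ is the set of edges spanned by $V$, and $\Delta$ is the largest number of patterns containing a common position. Since $\F$ is now arbitrary, one may ask for a general method that takes $\F$ and $|V|$ and returns the best possible bound.

Known results show that this task is NP-hard. For $|V|=2^{n-1}$, a standard eigenvalue argument identifies it with finding the minimum distance of a linear code, which is NP-hard~\cite{Vardy}. Godsil and Rooney~\cite{GR}, extending work on circulant graphs~\cite{CGV}, proved that the clique number of a Cayley graph of $\GF^n$ is NP-hard to compute. On the algorithmic side, d'Orsi \emph{et al.}~\cite{DJRVZ} approximate the sparsest cut of Abelian Cayley graphs of low degree. We know of no earlier hardness result for the present problem beyond NP-hardness, which yields no unconditional lower bound.

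Completeness for nondeterministic exponential time (NEXP) does yield such bounds. It is known for graphs described by Boolean circuits~\cite{GW,PY} and for translation-invariant tiling problems~\cite{GI}. In our problem, however, all vertices look alike, no local configuration is forbidden, and the only constraint on $V$ is its cardinality. Any computation must therefore be forced by the maximization of edges alone.

Our contributions are the following.
\begin{itemize}
\item As a benchmark, we identify the best bound that is concave in $\log|V|$, as \eqref{eq:shearer} is, and compute it in polynomial time (Theorem~\ref{thm:concave}). The constant $\Delta$ in \eqref{eq:shearer} can be lowered to $(\Delta+1)/2$, and to $\Delta^2/(2\Delta-1)$ if all patterns have odd size. Both constants are optimal for every $\Delta$ (Corollary~\ref{cor:constant}).
\item We prove that the exact problem is NEXP-complete, even if all patterns are triples and $|V|$ is a power of two (Theorem~\ref{thm:main}). Consequently, some true bounds have no proof of length at most $2^{n^\delta}$, whichever sound and efficiently checkable proof system is used (Corollary~\ref{cor:proofs}).
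\item For patterns of unrestricted size, we prove that approximation within a factor $|\F|^{1/2-\epsilon}$ is NP-hard under randomized reductions (Theorem~\ref{thm:approx}).
\end{itemize}

\section{Preliminaries}

\textit{Notation}: We write $[i:j]=\{i,\ldots,j\}$, and $\log$ is to base two. Binary words and subsets of $[1:n]$ are both identified with vectors of $\GF^n$, and are given to algorithms in this form. The $i$th unit vector is $\one_i$, and $\rk$ denotes rank over $\GF$. A \emph{family} consists of distinct nonzero vectors. Multisets are used in intermediate steps.

\begin{definition}[Extremal Function]
For a multiset $\M$ of nonzero vectors of $\GF^n$, a nonempty $V\subseteq\GF^n$ and $k\in[0:n]$, let
\begin{align}
e_\M(V)=\frac12\sum_{s\in\M}|V\cap(V+s)|,\qquad
\bar d_\M(V)=\frac{2e_\M(V)}{|V|},\qquad
D_\M(k)=\max_{|V|=2^k}\bar d_\M(V).
\end{align}
We also put $e_\M(\emptyset)=0$.
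\end{definition}

For a family $\F$, the number $e_\F(V)$ is the edge count studied in~\cite{JKCP}. Translating $V$ does not change $e_\M(V)$. Since each point of $\GF^n$ lies on $|\M|$ edges, any two sets $V,V'$ satisfy
\begin{align}\label{eq:lip}
e_\M(V)\le e_\M(V')+|\M|\,|V\setminus V'|.
\end{align}

\begin{definition}[Small Bias]
A nonempty multiset $\mathcal S$ in $\GF^b$ is $\eta$-biased if $\big|\sum_{s\in\mathcal S}(-1)^{u\cdot s}\big|\le\eta|\mathcal S|$ for all $u\ne0$.
\end{definition}

For such an $\mathcal S$ and any $A,A'\subseteq\GF^b$, Parseval's identity and the Cauchy--Schwarz inequality give the expander mixing lemma,
\begin{align}\label{eq:mixing}
\frac1{|\mathcal S|}\sum_{s\in\mathcal S}|A\cap(A'+s)|\le\frac{|A||A'|}{2^b}+\eta\sqrt{|A||A'|}.
\end{align}
We rely on the following known results.

\begin{theorem}\label{thm:known}
\hspace{0.5em}
\begin{enumerate}
\item \cite{Harper,BLM} If $\mathcal B$ is linearly independent, then $\bar d_{\mathcal B}(V)\le\log|V|$ for every nonempty $V$.
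\item \cite{GW,PY} \textsc{Succinct Clique} is NEXP-complete. Its input is a circuit computing the adjacency relation of a simple graph $H$ on $\GF^a$, together with an integer $h$ in binary. The question is whether $H$ has a clique of size $h$.
\item \cite{NN} An $\eta$-biased multiset in $\GF^b$ can be constructed deterministically in time polynomial in $b/\eta$.
\item \cite{DMS,CW} Fix $\gamma>1$. Given a generator matrix of a binary linear code and an integer $w$, it is NP-hard to distinguish minimum distance at most $w$ from minimum distance greater than $\gamma w$.
\end{enumerate}
\end{theorem}

Part 1) is the hypercube inequality after a change of basis. It implies that if $\mathcal B$ is a basis of a subspace $W$, and $A$ is a subset of a coset $C$ of $W$, then
\begin{align}\label{eq:expansion}
\text{at least }\min\{|A|,|C\setminus A|\}\text{ edges generated by $\mathcal B$ join $A$ to $C\setminus A$}.
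\end{align}
Indeed, the smaller side, if nonempty, has average degree at most $\dim W-1$.

\section{The Optimal Concave Bound}

Let $\sigma_\F(k)$ be the largest number of members of $\F$ in a $k$-dimensional subspace. Let $\Phi_\F$ be the least concave function on $[0,n]$ with $\Phi_\F(k)\ge\sigma_\F(k)$ for all $k\in[0:n]$.

\begin{theorem}\label{thm:concave}
For every family $\F$ and every nonempty $V\subseteq\GF^n$,
\begin{align}
\bar d_\F(V)\le\Phi_\F(\log|V|).
\end{align}
Every concave function on $[0,n]$ with this property is at least $\Phi_\F$, and $\Phi_\F$ is computable in polynomial time.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:concave} is a short consequence of classical tools. The proof uses the matroid greedy algorithm~\cite{Edmonds}, and the breakpoints of $\Phi_\F$ come from the principal partition of the matroid of $\F$~\cite{Fujishige}. Envelopes play a similar role in isoperimetry for product graphs~\cite{DS}.
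\end{remark}

\begin{corollary}\label{cor:constant}
Suppose that every position lies in at most $\Delta\ge1$ members of $\F$, and let $V$ be nonempty.
\begin{enumerate}
\item We have $\bar d_\F(V)\le\frac{\Delta+1}{2}\log|V|$.
\item If all members of $\F$ have odd size, then $\bar d_\F(V)\le\frac{\Delta^2}{2\Delta-1}\log|V|$.
\end{enumerate}
For every $\Delta$, equality with $|V|>1$ is attained by a family of $d$-sets, in 1) for each even $d\ge2$ and in 2) for each odd $d\ge3$.
\end{corollary}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:concave} and Corollary~\ref{cor:constant}]
Choose a basis of $\F$ greedily, preferring patterns that generate many edges of $V$, and apply the hypercube inequality to it. For the corollary, project a subfamily of rank $k$ injectively onto $k$ coordinates and count incidences. The details are in Appendices~\ref{app:concave} and~\ref{app:constant}.
\end{proof}

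\begin{example}
The family in \cite[Example~2]{JKCP} consists of the nonempty subsets of $\{1,3,4\}$ and of $\{2,5\}$. The bound obtained there is $|E|\le2|V|\log|V|$. The values of $\sigma_\F$ are $0,1,3,7,8,10$, so $\Phi_\F(t)=\min\{7t/3,(3t+5)/2\}$. Hence $|E|\le\frac76|V|\log|V|$, with equality for the subcube on $\{1,3,4\}$.
\end{example}

\section{Two Lower Bounds}

The function $D_\F$ need not be concave, so $\Phi_\F$ need not be tight. We now show that the remaining gap cannot be closed efficiently.

\subsection{NEXP-Completeness for Families of Triples}

\begin{theorem}\label{thm:main}
Given a family $\F$ of three-element subsets of $[1:n]$ and integers $k$ and $D$, it is NEXP-complete to decide whether $D_\F(k)\ge D$. Moreover, for each fixed $\epsilon>0$, it is NEXP-hard to distinguish
\begin{align}
D_\F(k)=D\qquad\text{from}\qquad D_\F(k)\le D-2^{1-\epsilon k}.
\end{align}
The reductions are deterministic polynomial-time many-one reductions.
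\end{theorem}

\begin{remark}
The two cases differ by at least $|V|^{1-\epsilon}$ edges, where $|V|=2^k$. This is a very small relative gap, and the theorem does not exclude good multiplicative approximations for triples. If all patterns are singletons, then $D_\F(k)=\min\{k,|\F|\}$. We do not settle whether the problem is NEXP-complete for patterns of size two.
\end{remark}

A \emph{proof system} is an algorithm that checks a proposed proof of a statement in time polynomial in their total length. It is \emph{sound} if it accepts no proof of a false statement. Formal derivations from Shearer's lemma, the Madiman--Tetali inequalities~\cite{MT} or any other efficiently recognizable valid information inequalities are examples.

\begin{corollary}\label{cor:proofs}
There is an absolute constant $\delta>0$ such that the following hold for families $\F$ of triples in $[1:n]$.
\begin{enumerate}
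\item No deterministic algorithm computes $\lfloor D_\F(k)\rfloor$ for all $\F$ and $k$ in time $O(2^{n^\delta})$.
\item In every sound proof system, for infinitely many $n$, some true statement ``$D_\F(k)<D$'' with $D$ an integer has no proof of length at most $2^{n^\delta}$.
\item Unless $\mathrm{NEXP}=\mathrm{PSPACE}$, there is no polynomial $p$ such that $D_\F(k)$ is always attained by a set whose indicator function has a circuit of size $p(n)$.
\end{enumerate}
\end{corollary}

Parts 1) and 2) are unconditional. The corollary is proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
We first encode \textsc{Succinct Clique} by inclusions $V_i+s\subseteq V_j$ between unknown sets $V_1,\ldots,V_q\subseteq\GF^b$ of prescribed total size. The prescribed size forces one unknown to be a single point, which serves as an origin. It then forces other unknowns to be the solution sets of the clauses of a formula.

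We next construct a Cayley multigraph whose densest sets of a certain size consist of a rigid core and $q$ freely chosen layers, and in which every other set loses edges in proportion to its distance from these. Taking many copies of its generators allows us to add further generators, which reward the inclusions, without disturbing the core.

Finally, we lift the multigraph to a higher dimension, where its generators become distinct triples and the extremal function changes by a known integer. The details are in Appendix~\ref{app:main}.
\end{proof}

\subsection{Hardness of Approximation for General Families}

\begin{theorem}\label{thm:approx}
Fix $0<\epsilon<1/4$. Given a family $\F$ of $m$ patterns of unrestricted size and an integer $k$, it is NP-hard under bounded-error randomized reductions to distinguish
\begin{align}
D_\F(k)\ge m^{1-\epsilon}\qquad\text{from}\qquad D_\F(k)\le m^{1/2+\epsilon}.
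\end{align}
\end{theorem}

\begin{remark}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every upper bound on $D_\F(k)$ that is computable in polynomial time is therefore too large by a factor of at least $m^{1/2-2\epsilon}$ on infinitely many inputs.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:approx}]
The patterns are random sums of rank-one matrices built from the columns of a generator matrix. A codeword of low weight gives a subspace containing many patterns. If there is no such codeword, the patterns have small bias and \eqref{eq:mixing} applies. The details are in Appendix~\ref{app:approx}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Harper} L.~H. Harper, ``Optimal assignments of numbers to vertices,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~12, 1964.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
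\bibitem{Sason} I.~Sason, ``Information inequalities via submodularity and a problem in extremal graph theory,'' \emph{Entropy}, vol.~24, no.~5, 2022.
\bibitem{RR} C.~Rashtchian and W.~Raynaud, ``Edge isoperimetric inequalities for powers of the hypercube,'' arXiv:1909.10435.
\bibitem{KS} N.~Kirshner and A.~Samorodnitsky, ``A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres,'' arXiv:1909.11929.
\bibitem{JKCP} G.~Jakhar, G.~R. Kurri, S.~Chillara, and V.~M. Prabhakaran, ``Generalized information inequalities via submodularity, and two combinatorial problems,'' arXiv:2601.15723.
\bibitem{JKCP2} G.~Jakhar, G.~R. Kurri, S.~Chillara, and V.~M. Prabhakaran, ``On Han- and Shearer-type information inequalities: Equality conditions and combinatorial applications,'' arXiv:2610.18693.
\bibitem{Vardy} A.~Vardy, ``The intractability of computing the minimum distance of a code,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
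\bibitem{GR} C.~Godsil and B.~Rooney, ``Hardness of computing clique number and chromatic number for Cayley graphs,'' arXiv:1502.00965.
\bibitem{CGV} B.~Codenotti, I.~Gerace, and S.~Vigna, ``Hardness results and spectral techniques for combinatorial problems on circulant graphs,'' \emph{Linear Algebra Appl.}, vol.~285, 1998.
\bibitem{DJRVZ} T.~d'Orsi, C.~Jones, J.~Ruotolo, S.~Vadhan, and J.~Zhang, ``Sparsest cut and eigenvalue multiplicities on low degree Abelian Cayley graphs,'' arXiv:2412.17115.
\bibitem{GW} H.~Galperin and A.~Wigderson, ``Succinct representations of graphs,'' \emph{Inf. Control}, vol.~56, 1983.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis, ``A note on succinct representations of graphs,'' \emph{Inf. Control}, vol.~71, 1986.
\bibitem{GI} D.~Gottesman and S.~Irani, ``The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems,'' \emph{Theory Comput.}, vol.~9, 2013.
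\bibitem{NN} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
\bibitem{DMS} I.~Dumer, D.~Micciancio, and M.~Sudan, ``Hardness of approximating the minimum distance of a linear code,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{CW} Q.~Cheng and D.~Wan, ``A deterministic reduction for the gap minimum distance problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Edmonds} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Program.}, vol.~1, 1971.
\bibitem{Fujishige} S.~Fujishige, \emph{Submodular Functions and Optimization}, 2nd~ed. Elsevier, 2005.
\bibitem{DS} S.~Diskin and W.~Samotij, ``Isoperimetry in product graphs,'' \emph{Electron. J. Combin.}, 2025.
\bibitem{MT} M.~Madiman and P.~Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
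\bibitem{JN} D.~S. Johnson and K.~A. Niemi, ``On knapsacks, partitions, and a new dynamic programming technique for trees,'' \emph{Math. Oper. Res.}, vol.~8, 1983.
\bibitem{BKS} B.~Barak, P.~K. Kothari, and D.~Steurer, ``Small-set expansion in shortcode graph and the 2-to-2 conjecture,'' arXiv:1804.08662.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

Put $w_s=|V\cap(V+s)|/|V|\in[0,1]$ and $\F_\theta=\{s\in\F:w_s>\theta\}$. Scan $\F$ in order of non-increasing $w_s$, and keep each vector that is outside the span of its predecessors. The resulting set $\mathcal B$ is independent, and $|\mathcal B\cap\F_\theta|=\rk\F_\theta$ for every $\theta$. By part 1) of Theorem~\ref{thm:known},
\begin{align}\label{eq:greedy}
\int_0^1\rk\F_\theta\,d\theta=\sum_{s\in\mathcal B}w_s\le\log|V|.
\end{align}
The function $\Phi_\F$ is concave and attains its maximum $|\F|$ at $n$, so it is non-decreasing. Therefore
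\begin{align}
\bar d_\F(V)=\int_0^1|\F_\theta|\,d\theta\le\int_0^1\Phi_\F(\rk\F_\theta)\,d\theta\le\Phi_\F(\log|V|),
\end{align}
where the last step uses Jensen's inequality and \eqref{eq:greedy}.

A subspace $W$ has $\bar d_\F(W)=|\F\cap W|$. So every valid concave bound dominates $\sigma_\F$, and hence $\Phi_\F$.

Each linear piece of $\Phi_\F$ has slope $\lambda=i/j$ with $i\in[0:|\F|]$ and $j\in[1:n]$. Taking the minimum over these slopes,
\begin{align}
\Phi_\F(t)=\min_\lambda\Big(\lambda t+\max_{\mathcal A\subseteq\F}\big(|\mathcal A|-\lambda\rk\mathcal A\big)\Big).
\end{align}
The function $\lambda\rk\mathcal A-|\mathcal A|$ is submodular, so each inner maximum can be computed in polynomial time~\cite{Fujishige}.

\section{Proof of Corollary~\ref{cor:constant}}\label{app:constant}

By Theorem~\ref{thm:concave}, it suffices to bound $|\mathcal A|$ by the stated constant times $k$ for each $\mathcal A\subseteq\F$ of rank $k$. Choose a set $I$ of $k$ coordinates such that projection onto $I$ is injective on the span of $\mathcal A$. The traces $S\cap I$, $S\in\mathcal A$, are distinct and nonempty.

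\emph{Proof of Part 1).} At most $k$ traces are singletons, and the sizes of the traces sum to at most $\Delta k$. Hence $2|\mathcal A|-k\le\Delta k$.

\emph{Proof of Part 2).} The case $\Delta=1$ follows from part 1), so let $\Delta\ge2$. Let $J$ be the set of $i\in I$ for which $\{i\}$ is a trace. No trace is a pair inside $J$. Otherwise, by injectivity, three vectors of odd weight would sum to zero.

Give weight $\alpha=(\Delta-1)/(2\Delta-1)\in[1/3,1/2]$ to each element of $J$, and weight $1-\alpha$ to each element of $I\setminus J$. The $|J|$ singleton traces have weight $\alpha$, and all other traces have weight at least $1$. Thus
\begin{align}
|\mathcal A|\le(1-\alpha)|J|+\Delta\big(\alpha|J|+(1-\alpha)(k-|J|)\big)=\frac{\Delta^2}{2\Delta-1}\,k.
\end{align}

\emph{Equality.} For even $d$, replace each vertex of $K_{\Delta+1}$ by $d/2$ coordinates. Its edges become $\binom{\Delta+1}{2}$ sets of size $d$ with rank $\Delta$. For odd $d\ge3$, replace each vertex on one side of $K_{\Delta,\Delta}$ by one coordinate, and each vertex on the other side by $d-1$ coordinates. Its edges become $\Delta^2$ sets of size $d$ with rank $2\Delta-1$. In both cases, take $V$ to be the span of the family.

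\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The problem is in NEXP, since one can guess $V$ and count its edges. We prove hardness in four steps.

\subsection{Systems of Inclusions}

An \emph{inclusion system} in unknown sets $V_1,\ldots,V_q\subseteq\GF^b$ is a list of triples $(i,j,s)$ with $i\ne j$ and $s\in\GF^b$. Each triple requires that $V_i+s\subseteq V_j$. The \emph{size} of an assignment is $\sum_i|V_i|$. The next lemma is a translation-invariant counterpart of the reduction from \textsc{Clique} to the partially ordered knapsack problem~\cite{JN}.

\begin{lemma}\label{lem:inclusion}
From an instance $(H,h)$ of \textsc{Succinct Clique}, one can construct in polynomial time an inclusion system and an integer $\kappa\in[1:q]$ such that $H$ has a clique of size $h$ if and only if the system has a solution of size $\kappa2^b$.
\end{lemma}

\begin{proof}
\emph{A formula.} After adding isolated vertices, we may assume that $2\le h\le2^{a-5}$. Call $(u,v,y)\in\GF^a\times\GF^a\times\GF^{2a}$ \emph{accepted} if $u=v$, or if $uv$ is an edge of $H$ and $y=0$. Take a circuit that tests this, introduce a variable for each gate, and add further variables that unit clauses force to be zero. This gives a CNF formula in $b$ variables, with $b>5a$ even and at most three variables per clause, whose solution set $Z\subseteq\GF^b$ projects bijectively onto the accepted triples. Set
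\begin{align}
t=h2^{2a}+h(h-1),\qquad K=2h\cdot2^{b-a}+t.
\end{align}
Both $|Z|$ and $t$ are at most $2^{4a}$. Hence
\begin{align}\label{eq:scales}
|Z|<2^{b-a},\qquad t<2^{b-a},\qquad K<2^{b-3}.
\end{align}

Let $X,X'\subseteq\GF^a$ satisfy $|X|+|X'|=2h$. The number of points of $Z$ with $u\in X$ and $v\in X'$ is
\begin{align}\label{eq:count}
2^{2a}|X\cap X'|+|\{(u,v)\in X\times X':uv\text{ is an edge of }H\}|.
\end{align}
The second term is at most $h^2<2^{2a}$. So \eqref{eq:count} is at least $t$ if and only if $X=X'$ and this set is a clique of size $h$. In that case it equals $t$.

\emph{The size.} For a clause $C$, let $I_C$ be its set of variables and let $B_C^0\subseteq\GF^b$ be the set of assignments satisfying it. For $i,l\in[1:b]$, let
\begin{align}
A_i^0=\{x:x_i=0\},\qquad F_l^0=\{x:x_1=\cdots=x_l=0\}.
\end{align}
Put $m_0=\sum_i|A_i^0|+\sum_C|B_C^0|$. Let $\kappa$ be the least positive integer with $\kappa\equiv1\pmod3$ for which the number $f$ defined by
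\begin{align}\label{eq:budget}
\kappa2^b=1+3(m_0+f+K)
\end{align}
is nonnegative. Since $b$ is even, $f$ is an integer, and the minimality of $\kappa$ gives $f<2^b$. Its binary expansion has the form $f=\sum_{l\in\Lambda}|F_l^0|$ with $\Lambda\subseteq[1:b]$.

\emph{The system.} Call $Y\subseteq\GF^b$ an \emph{$I$-cylinder} if membership in $Y$ depends only on the coordinates in $I$. Equivalently, $Y+\one_i\subseteq Y$ for all $i\notin I$. The unknowns are $P,U,U',R$ and the sets $A_i$ $(i\in[1:b])$, $B_C$ ($C$ a clause) and $F_l$ $(l\in\Lambda)$. We impose the following conditions.
\begin{enumerate}
\item $A_i$ is an $\{i\}$-cylinder, and $P\subseteq A_i$.
\item $B_C$ is an $I_C$-cylinder, and $P+s\subseteq B_C$ for each $s\in B_C^0$ supported on $I_C$.
\item $F_l$ is a $[1:l]$-cylinder, and $P\subseteq F_l\subseteq A_i$ for all $i\le l$.
\item $U$ and $U'$ are cylinders on the coordinates of $u$ and of $v$, respectively, and $R$ is contained in $U$, in $U'$ and in every $B_C$.
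\end{enumerate}
Every unknown other than $P$ is present in three copies, which are made equal by mutual inclusions. The cylinder conditions are written between different copies, so that no triple has $i=j$. A solution has size $|P|+3\Sigma$, where $\Sigma$ counts one copy of each unknown other than $P$. There are $q=1+3(b+\#\text{clauses}+|\Lambda|+3)$ unknowns, so \eqref{eq:budget} gives $\kappa\le q$.

\emph{From a clique to a solution.} Let $X$ be a clique of size $h$. Take $P=\{0\}$, $A_i=A_i^0$, $B_C=B_C^0$ and $F_l=F_l^0$. Take $U=\{u\in X\}$, $U'=\{v\in X\}$ and $R=Z\cap U\cap U'$. All conditions hold and $|U|+|U'|+|R|=K$. By \eqref{eq:budget}, the size is $\kappa2^b$.

\emph{From a solution to a clique.} In a solution of size $\kappa2^b$ we have $|P|\equiv1\pmod3$, so $P$ is nonempty. Translating all unknowns by one vector, we may assume that $0\in P$. Conditions 1)--3) then give
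\begin{align}
A_i\supseteq A_i^0,\qquad B_C\supseteq B_C^0,\qquad F_l\supseteq F_l^0.
\end{align}
These forced points contribute $m_0+f$ to $\Sigma$, while $\Sigma\le m_0+f+K$ by \eqref{eq:budget}. Each $A_i$ and $B_C$ is a cylinder on at most three coordinates. A strict inclusion for one of them would add at least $2^{b-3}>K$ points, which is impossible. Hence $A_i=A_i^0$ and $B_C=B_C^0$.

It follows that $P=\{0\}$, $F_l=F_l^0$ and $R\subseteq Z$. Write $U=\{u\in X\}$ and $U'=\{v\in X'\}$. Now \eqref{eq:budget} gives
\begin{align}
(|X|+|X'|)2^{b-a}+|R|=2h\cdot2^{b-a}+t.
\end{align}
By \eqref{eq:scales}, we get $|X|+|X'|=2h$ and $|R|=t$. Since $R\subseteq Z\cap U\cap U'$, the quantity \eqref{eq:count} is at least $t$. So $X$ is a clique of size $h$.
\end{proof}

\subsection{A Rigid Core}

Let $M$ be a power of two in $[101q,202q]$, and put $Q=M-\kappa\ge100q$ and $L=\lfloor Q/2\rfloor$. Call the indices in $[1:q]$ \emph{free}, and call those in $[q+1:q+Q]$ \emph{core} indices. Let $J$ be the graph in which the core indices form a clique, and each free index is adjacent exactly to the first $L$ core indices. It has at most $Q^2$ edges.

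Construct a $Q^{-2}$-biased multiset $\mathcal S$ in $\GF^b$, and define the multiset
\begin{align}
\mathcal G=\{\!\!\{(\one_i+\one_j,\,s):ij\text{ is an edge of }J,\ s\in\mathcal S\}\!\!\}
\end{align}
in $\GF^{q+Q}\times\GF^b$. The first component is the free Cayley graph construction used in~\cite{GR}.

The \emph{layer} over $z\in\GF^{q+Q}$ is $\{z\}\times\GF^b$. The layer over $\one_i$ is called free or core according to $i$. A set of $M2^b$ points is \emph{standard} if it contains all core layers and its other $\kappa2^b$ points lie in free layers. Standard sets correspond to the assignments $(V_1,\ldots,V_q)$ of size $\kappa2^b$.

Write $\mu(A)=|A|/2^b$ and $\varphi(A)=e_{\mathcal G}(A)/(|\mathcal S|2^b)$. On every standard set, $\varphi$ takes the value
\begin{align}
\varphi_0=\binom Q2+L\kappa.
\end{align}

\begin{lemma}\label{lem:core}
For every set $V$ of $M2^b$ points, there is a translate $V'$ of a standard set such that
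\begin{align}\label{eq:stability}
\varphi(V)\le\varphi_0-\tfrac13\,\mu(V\setminus V').
\end{align}
\end{lemma}

\begin{proof}
Write $z\sim z'$ if $z+z'=\one_i+\one_j$ for an edge $ij$ of $J$. For a set $A$, let $\mu_z(A)$ be the fraction of the layer over $z$ that it occupies. Apply \eqref{eq:mixing} to each unordered pair of adjacent layers, and use $\sqrt{xy}\le(x+y)/2$. Since each $z$ has at most $Q^2$ neighbours, we obtain
\begin{align}\label{eq:meanfield}
\varphi(A)\le\sum_{\{z,z'\}:\,z\sim z'}\mu_z(A)\mu_{z'}(A)+\frac{\mu(A)}2\le\frac{\mu(A)(\mu(A)+1)}2.
\end{align}

If $\varphi(V)\le\binom Q2$, then any standard $V'$ satisfies \eqref{eq:stability}, because $L\kappa\ge M/3$. Assume from now on that $\varphi(V)>\binom Q2$.

\emph{Locating the core.} Give each $z$ the mass $\mu_z=\mu_z(V)$. Let $\nu(z)$ be the total mass of the points not adjacent to $z$, including $z$ itself. The first inequality in \eqref{eq:meanfield} gives
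\begin{align}
\sum_z\mu_z\nu(z)\le M^2+M-Q(Q-1)=(M+Q)(\kappa+1)\le4qM.
\end{align}
By Markov's inequality, the points with $\nu(z)\le8q$ have total mass at least $M/2>4\cdot8q$. We can therefore choose five of them, one after another, that are pairwise adjacent.

These five points are pairwise at Hamming distance two. Subtracting one of them from the others gives four distinct, pairwise intersecting two-element sets, and four such sets have a common element. So, after translating $V$, we may assume that the five points are unit vectors.

A vector $z$ that is not a unit vector is at distance two from at most three unit vectors. It is thus non-adjacent to at least two of our five points. Let $O$ be the part of $V$ outside the core and free layers, and let $\omega=\mu(O)$. Then $2\omega\le5\cdot8q$, so $\omega\le20q$.

\emph{Counting edges.} Let $Y$ be the set of points of the core layers that are missing from $V$, and let $\beta=\mu(Y)$. Let $X$ be the part of $V$ in the free layers. Then $\mu(X)=\kappa+\beta-\omega\le q$, so $\beta\le21q$. By \eqref{eq:meanfield},
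\begin{align}
\varphi(Y)\le11q\beta,\qquad\varphi(O)\le11q\omega.
\end{align}
The edges of $V$ contribute to $\varphi(V)$ as follows.
\begin{itemize}
\item The core layers span a regular multigraph of degree $(Q-1)|\mathcal S|$. So edges within the core contribute $\binom Q2-(Q-1)\beta+\varphi(Y)$.
\item Edges between $X$ and the core contribute at most $L\mu(X)$, and $X$ spans no edges.
\item Edges between $O$ and $V\setminus O$ contribute at most $3\omega$, and edges within $O$ contribute $\varphi(O)$.
\end{itemize}
Both $L$ and $Q-L$ are at least $50q$. Adding the contributions gives
\begin{align}
\varphi(V)\le\varphi_0-(Q-L-1-11q)\beta-(L-3-11q)\omega\le\varphi_0-\beta-\omega.
\end{align}
Form a standard set $V'$ by adding $Y$, deleting $O$, and then adding or deleting $|\beta-\omega|2^b$ points of the free layers. We have $\mu(V\setminus V')=\max\{\beta,\omega\}\le\beta+\omega$, and \eqref{eq:stability} follows.
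\end{proof}

\subsection{Rewarding the Inclusions}

Suppose that the system of Lemma~\ref{lem:inclusion} has $\ell$ triples, of which $\ell_i$ have first entry $i$. Let $\mathcal H$ consist of
\begin{itemize}
\item the vector $(\one_i+\one_j,s)$ for each triple $(i,j,s)$, and
\item $\ell-\ell_i$ copies of $(\one_i+\one_{q+1},0)$ for each $i\in[1:q]$.
\end{itemize}
Among the layers over unit vectors, $(\one_i+\one_j,s)$ joins only those over $\one_i$ and $\one_j$. Hence a standard set $V$ with free parts $V_1,\ldots,V_q$ satisfies
\begin{align}
e_{\mathcal H}(V)&=\sum_{(i,j,s)}|(V_i+s)\cap V_j|+\sum_{i=1}^q(\ell-\ell_i)|V_i|\nonumber\\
&=\ell\kappa2^b-\sum_{(i,j,s)}|(V_i+s)\setminus V_j|.\label{eq:violations}
\end{align}
Let $\theta$ be the minimum of the last sum over all assignments of size $\kappa2^b$. By Lemma~\ref{lem:inclusion}, $\theta=0$ if $H$ has a clique of size $h$, and $\theta\ge1$ otherwise.

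Let $\M_0$ consist of $\mathcal H$ and $3|\mathcal H|$ copies of $\mathcal G$. Replace an arbitrary set $V$ of $M2^b$ points by the set $V'$ from Lemma~\ref{lem:core}. The copies of $\mathcal G$ gain at least $|\mathcal H||V\setminus V'|$ edges, and by \eqref{eq:lip}, $\mathcal H$ loses at most that many. So $e_{\M_0}$ is maximized by a standard set. By \eqref{eq:violations}, its maximum is
\begin{align}
c\,2^b-\theta,\qquad\text{where }c=3|\mathcal H||\mathcal S|\varphi_0+\ell\kappa.
\end{align}
Let $\M_1$ consist of $M$ copies of $\M_0$, and put $k_1=b+\log M$. Then $c$ and $k_1$ are integers, and
\begin{align}\label{eq:weighted}
D_{\M_1}(k_1)=2c-2^{1-b}\theta.
\end{align}

\subsection{Passing to Distinct Triples}

\begin{lemma}\label{lem:lift}
Let $\M$ be a multiset of nonzero vectors of $\GF^n$, and let $\pi:\GF^{n'}\to\GF^n$ be a linear surjection with kernel $W$. Let $\M'$ consist of one preimage of each member of $\M$. Let $\mathcal K$ be a multiset in $W\setminus\{0\}$ that is the union, with multiplicity, of at least $2|\M|$ bases of $W$. Then, for all $k\in[0:n]$,
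\begin{align}
D_{\mathcal K\cup\M'}(k+\dim W)=|\mathcal K|+D_\M(k).
\end{align}
\end{lemma}

\begin{proof}
The set $\pi^{-1}(A)$ has average degree $|\mathcal K|+\bar d_\M(A)$. It therefore suffices to show that the maximum is attained by a union of cosets of $W$.

Let $|V|=2^k|W|$, and put $t=\sum_C\min\{|V\cap C|,|C\setminus V|\}$, where $C$ ranges over the cosets. Making each coset full or empty, whichever is nearer, changes $t$ points. Adding or deleting whole cosets to restore the size changes at most $t$ more. We obtain a union $V'$ of $2^k$ cosets that differs from $V$ in at most $2t$ points. As $|V'|=|V|$, this gives $|V\setminus V'|\le t$.

By \eqref{eq:expansion}, at least $2|\M|t$ edges generated by $\mathcal K$ leave $V$, whereas none leave $V'$. Hence $e_{\mathcal K}(V)\le e_{\mathcal K}(V')-|\M|t$. By \eqref{eq:lip}, we also have $e_{\M'}(V)\le e_{\M'}(V')+|\M|t$. Adding these inequalities completes the proof.
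\end{proof}

We apply Lemma~\ref{lem:lift} twice.

\emph{Reducing the weights.} For each member $s=\one_{i_1}+\cdots+\one_{i_w}$ of $\M_1$, add new coordinates $(s,1),\ldots,(s,w)$. Let $\pi$ fix the old unit vectors and send $\one_{(s,j)}$ to $\one_{i_1}+\cdots+\one_{i_j}$. As $s$ varies, the vectors
\begin{align}
\one_{(s,1)}+\one_{i_1}\qquad\text{and}\qquad\one_{(s,j)}+\one_{(s,j-1)}+\one_{i_j}\quad(j\in[2:w])
\end{align}
form a basis of the kernel. Let $\mathcal K$ consist of $2|\M_1|$ copies of this basis, and choose $\one_{(s,w)}$ as the preimage of $s$. The result is a multiset $\M_2$ of nonzero vectors of weight at most three.

\emph{Removing repetitions.} Let $B=\max\{2|\M_2|,\lceil b/\epsilon\rceil\}$. Replace each coordinate by a block of $2B$ coordinates, and add \emph{spare} coordinates indexed by $[1:4]\times\mathbb Z_B$. Let $\pi$ record the parity of each block and ignore the spare coordinates. In each block, decompose the complete graph $K_{2B}$ into $B$ Hamiltonian paths, indexed by $r\in\mathbb Z_B$. This is Walecki's classical decomposition. Let $\mathcal B_r$ consist of the following triples:
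\begin{itemize}
\item each edge of path $r$ in each block, together with the spare coordinate $(1,0)$;
\item the three-element subsets of the quadruples $\{(1,x),(2,x+r),(3,x),(4,x+r)\}$, $x\in\mathbb Z_B$.
\end{itemize}
The quadruples partition the spare coordinates, and the four triples within a quadruple are linearly independent. The edges of a Hamiltonian path form a basis of the even-weight vectors of its block. So $\mathcal B_r$ is a basis of the kernel. Each triple of either kind determines $r$, so these bases are disjoint. Let $\mathcal K$ be their union.

As the preimage of the $j$th member of $\M_2$, take the $j$th coordinate of each block in its support, and add spare coordinates to reach size three. These triples are distinct and lie outside the kernel. Together with $\mathcal K$, they form a family $\F$ of distinct triples.

All of the constructions take polynomial time for fixed $\epsilon$, which we may assume to be rational. By \eqref{eq:weighted} and the two applications of Lemma~\ref{lem:lift}, we can compute integers $D$ and $k\ge B\ge b/\epsilon$ such that
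\begin{align}
D_\F(k)=D-2^{1-b}\theta.
\end{align}
This equals $D$ if $H$ has a clique of size $h$, and is at most $D-2^{1-\epsilon k}$ otherwise. Theorem~\ref{thm:main} now follows from part 2) of Theorem~\ref{thm:known}.

\section{Proof of Corollary~\ref{cor:proofs}}\label{app:proofs}

\emph{Proof of Parts 1) and 2).} We use the standard diagonal language. Let $\mathsf L$ consist of the descriptions $w$, with arbitrary padding, of nondeterministic machines that accept $w$ within $4^{|w|}$ steps. Then $\mathsf L\in\mathrm{NEXP}$. No nondeterministic machine accepts the complement of $\mathsf L$ in time $O(2^{|w|})$, since it would err on a sufficiently padded description of itself.

By Theorem~\ref{thm:main}, there is a polynomial-time map $w\mapsto(\F,k,D)$ such that $w\notin\mathsf L$ if and only if $D_\F(k)<D$. For some absolute constant $c$, we have $n\le|w|^c$ whenever $|w|\ge2$. Put $\delta=1/(2c)$.

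Suppose that part 2) fails for some sound proof system. Guess and check a proof of length at most $2^{n^\delta}$, and treat the finitely many exceptional $n$ by exhaustive search. This accepts the complement of $\mathsf L$ in nondeterministic time $2^{O(\sqrt{|w|})}$, a contradiction. An algorithm violating part 1) gives the same contradiction, because $D_\F(k)<D$ is equivalent to $\lfloor D_\F(k)\rfloor<D$.

\emph{Proof of Part 3).} If such a polynomial $p$ exists, enumerate all circuits of size $p(n)$ and count the points and edges of the set that each one defines. This decides the NEXP-complete problem of Theorem~\ref{thm:main} in polynomial space.

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We combine two standard devices: summing independent samples to reduce bias, as in~\cite{NN}, and using rank-one matrices as generators, as in~\cite{BKS}.

Apply part 4) of Theorem~\ref{thm:known} with $\gamma=\lceil3/\epsilon\rceil$. Let the code have dimension $a$ and length $N$, and let $g_1,\ldots,g_N\in\GF^a$ be the columns of a generator matrix. Put $\rho=w/N$. We may assume that $N$ is large and that $1/N\le\rho<1/\gamma$, since the other instances are easy to decide. Let $m=2^j$ be the least power of two that is at least $N^\gamma$, and set
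\begin{align}
t=\Big\lceil\frac{\ln m}{\gamma\rho}\Big\rceil,\qquad n=(a+3)j,\qquad k=n-j.
\end{align}

To sample a pattern, form the $a\times j$ matrix $X=\sum_{l=1}^tg_{i_l}z_l^{\mathsf T}$, where all $i_l\in[1:N]$ and $z_l\in\GF^j$ are independent and uniform. Then append $3j$ uniform bits. Let $\F$ consist of $m$ independent samples. Because of the appended bits, the samples are distinct and nonzero with probability $1-O(1/m)$.

\emph{Minimum distance at most $w$.} There is a $u\ne0$ such that $u^{\mathsf T}g_i=0$ for at least a fraction $1-\rho$ of the indices $i$. The equation $u^{\mathsf T}X=0$ defines a subspace of $\GF^n$ of dimension $k$. A sample lies in it with probability at least
\begin{align}
(1-\rho)^t\ge\exp(-2\rho t)\ge\exp(-1)\,m^{-2/\gamma}.
\end{align}
By Chebyshev's inequality, with probability $1-o(1)$ this subspace contains at least $m^{1-2/\gamma}/3\ge m^{1-\epsilon}$ samples. In that case $D_\F(k)\ge m^{1-\epsilon}$.

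\emph{Minimum distance greater than $\gamma w$.} A character of $\GF^n$ that involves an appended bit has mean zero on a sample. Any other nontrivial character is given by a nonzero $a\times j$ matrix $U$, and has mean
\begin{align}
\Big(\mathbb E_{i,z}(-1)^{g_i^{\mathsf T}Uz}\Big)^t=\Pr_i\big[g_i^{\mathsf T}U=0\big]^t\le(1-\gamma\rho)^t\le\frac1m.
\end{align}
Here the first inequality holds because a nonzero column of $U$ gives a nonzero codeword.

By Hoeffding's inequality, the sum of a nontrivial character over the $m$ samples exceeds $1+2\sqrt{mn}$ in absolute value with probability at most $2\exp(-2n)$. A union bound over the characters shows that $\F$ is $\frac{1+2\sqrt{mn}}{m}$-biased with probability $1-o(1)$. In that case, \eqref{eq:mixing} gives
\begin{align}
D_\F(k)\le m2^{k-n}+1+2\sqrt{mn}=2+2\sqrt{mn}\le m^{1/2+\epsilon},
\end{align}
where the last step holds for large $N$ because $n\le(N+3)j\le m^{2/\gamma}$.

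\end{document}
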